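\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\es}{\varepsilon_{\mathrm{sample}}(n)}
\newcommand{\emod}{\varepsilon_{\mathrm{model}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Generative Adversarial Learning without Invertibility:\\ Caustics and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract.} The infinite dimensional theory of generative adversarial learning in the Jensen-Shannon divergence rests on invertible generators. We determine the optimal rate of convergence without invertibility. We consider generators $[0,1]^m\to\R^d$, $m\ge d$, of H\"older regularity $s>2$ and replace the bound on the inverse by a bound on the volume of the near-critical set. Up to a logarithm, this bound holds for almost every generator. The generated density can then vanish, jump or blow up along unknown caustics. With $q=m-d+1$, we prove that the minimax risk has the exact order
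\[
n^{-\frac{2(s-1)}{2(s-1)+d}}+n^{-\frac{sq}{sq+2(d-1)}},
\]
and that the original adversarial loss attains it on suitable hypothesis spaces. The first term is the rate for invertible generators, and the second is the cost of locating the caustics. The second term always dominates for $m=d\ge2$ and never for $m\ge d+3$.

\smallskip
\noindent\textbf{Keywords:} Generative Adversarial Learning $\bullet$ Non-Invertible Generators $\bullet$ Caustics $\bullet$ Minimax Rates $\bullet$ Covering Numbers

\smallskip
\noindent\textbf{MSC 2020:} 62G20, 62C20, 68T05\par}

\section{Introduction}

A generative model represents a distribution on $\R^d$ as the law of $\varphi(Z)$, where $Z$ is noise, here uniform on $[0,1]^m$, and the generator $\varphi$ is fitted to data. Generative adversarial networks (GANs) \cite{GAN} fit $\varphi$ by letting it compete with a classifier, the discriminator. The value of the idealized game is, up to a constant, the Jensen-Shannon (JS) divergence between the generated distribution and that of the data. Since the loss uses only samples of $\varphi(Z)$, the generator need not be invertible and the latent dimension $m$ can be chosen freely. This freedom is a main difference between GANs and normalizing flows.

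The nonparametric theory in the JS divergence gives up this freedom. After the parametric analysis of Biau et al.\ \cite{Biau}, Asatryan, Gottschalk, Lippert and Rottmann \cite{AGLR} introduced an infinite dimensional framework. Their generators are bijections of $[0,1]^d$ for which both $\varphi$ and $\varphi^{-1}$ are bounded in a H\"older space $C^s$. They proved consistency, and the rate $n^{-1/2}$ if $s>1+d/2$. Puchkin et al.\ \cite{Puchkin} then showed that, for invertible generators and $s>3$, the optimal rate is $n^{-2(s-1)/(2(s-1)+d)}$ up to a logarithm. In both works, invertibility makes all densities smooth and bounded from above and below, so the rate is that of classical density estimation.

A smooth map that is not invertible behaves differently. It folds the latent space, and folds persist under perturbation. The density is singular along the set of critical values, which we call the \emph{caustic}, as in optics. For $m=d$ it is unbounded there. The caustic and the support are unknown and move with the generator. Existing rates for such H\"older generators use the Wasserstein distance or other weak metrics \cite{SBD,LKC,SAL}, or they add noise to the data \cite{CKKL}. Their exponents deteriorate as $m$ grows.

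In this work we determine the rate in the JS divergence for every $m\ge d$ and $s>2$. We keep the H\"older bound on $\varphi$. In place of the bound on $\varphi^{-1}$, we require that the set where the Jacobian matrix is within $\tau$ of losing rank has volume $O(\tau^q)$, where
\[
q=m-d+1 .
\]
The generators of \cite{AGLR} satisfy this condition. Up to a logarithm, so does almost every linear perturbation of any H\"older generator (Proposition \ref{prop:generic}). We prove that the minimax risk over the resulting class is, up to constant factors,
\begin{equation}\label{eq:rate}
r_n=n^{-\frac{2(s-1)}{2(s-1)+d}}+n^{-\frac{sq}{sq+2(d-1)}}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). The loss of \cite{GAN} attains this rate with $n$ data points and $n$ noise samples. A single learning procedure also achieves $r_n$, up to logarithms, for almost every generator in $C^s$, with no further assumption (Corollary \ref{cor:ae}).

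The second term of \eqref{eq:rate} has the smaller exponent exactly if $qsd<4(s-1)(d-1)$. For $m=d\ge2$ this is always the case. Dropping invertibility thus slows the optimal rate to $n^{-s/(s+2d-2)}$. For $m=d+1$ and $m=d+2$ there is still a loss if $s$ and $d$ are large. For $m\ge d+3$ there is none: the rate equals that of invertible generators, however large $m$ is.

The upper bound cannot be obtained by going through a list of singularities, since in high dimension stable maps are not dense \cite{GG}. We decompose the latent space according to the smallest singular value of the Jacobian matrix and use three observations. (a) On a box of side $h$ where this singular value is of order $h$, the generated measure is described by a function of $d$ variables rather than $m$. (b) This function differs by only $O(h^{s-2})$ from the one generated by a Taylor polynomial. (c) Taylor polynomials at a scale $\rho$ control the measure down to the much finer scale $\rho^{s/2}$, at no further cost in entropy.

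Several ingredients come from earlier work. The analysis of the minimax problem is a variant of the robust testing arguments in \cite{Birge,BBS}. The coding of Taylor polynomials goes back to \cite{KT}; for its use near a hypersurface see \cite{CWBB}. Exponents like the second one in \eqref{eq:rate} occur in the estimation of a single smooth support boundary \cite{KoTs,HPT}, and our lower bound follows that pattern. In the upper bound, nothing is assumed about the shape of the caustic. Our results are statistical: the hypothesis spaces are large finite sets, and we make no claim about efficient optimization.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:outline} gives an error decomposition that needs no bounds on densities. Section \ref{sec:gen} introduces the class of generators, shows that its defining condition is typical, and compares the measures of two generators. Section \ref{sec:quant} contains the covering estimate and the upper and lower bounds. Section \ref{sec:concl} concludes. Appendix \ref{app:A} proves a lemma on H\"older maps, and Appendix \ref{app:B} states the standard results that we use.

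\section{An Outline of Adversarial Learning with Unbounded Densities}\label{sec:outline}

Let $\lambda$ be the Lebesgue measure on $[0,1]^m$, and put $\mu_\varphi=\varphi_*\lambda$ for a measurable map $\varphi:[0,1]^m\to\R^d$. Let $\mu$ be a probability measure on $\R^d$, and let $Y_i\sim\mu$ and $Z_i\sim\lambda$ be independent. Given hypothesis spaces $\HH^G$ of generators and $\HH^D$ of discriminators $\xi:\R^d\to(0,1)$, we denote by $\hat\varphi_n$ a solution of
\begin{equation}\label{eq:minimax}
\min_{\varphi\in\HH^G}\max_{\xi\in\HH^D}\hat L(\varphi,\xi,n),
\end{equation}
where
\[
\hat L(\varphi,\xi,n)=\frac1{2n}\sum_{i=1}^n\log\xi(Y_i)+\frac1{2n}\sum_{i=1}^n\log\bigl[1-\xi(\varphi(Z_i))\bigr].
\]

\begin{defn}
For probability measures $\mu,\mu'$ with densities $f,f'$ with respect to any common dominating measure, put
\begin{gather*}
d_{JS}(\mu,\mu')=\frac12\int\Bigl(f\log\frac{2f}{f+f'}+f'\log\frac{2f'}{f+f'}\Bigr),\\
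\Delta(\mu,\mu')=\int\frac{(f-f')^2}{f+f'},\qquad d_H^2(\mu,\mu')=\int\bigl(\sqrt f-\sqrt{f'}\bigr)^2 .
\end{gather*}
\end{defn}

These quantities are equivalent \cite{Topsoe}:
\begin{equation}\label{eq:equiv}
\tfrac14\Delta\le d_{JS}\le\tfrac12\Delta,\qquad d_H^2\le\Delta\le2d_H^2 .
\end{equation}
Since $d_H$ is a metric, each of them satisfies the triangle inequality up to an absolute factor. The Cauchy-Schwarz inequality gives, for bounded $\psi$,
\begin{equation}\label{eq:CS}
\Bigl(\int\psi\,d(\mu-\mu')\Bigr)^2\le\Delta(\mu,\mu')\int\psi^2\,d(\mu+\mu').
\end{equation}

From now on $\HH^G$ is finite. The optimal discriminator between two generated measures can take the values $0$ and $1$, so we shrink it towards $\frac12$. For $\varphi,\varphi'\in\HH^G$, fix a Borel version $\psi_{\varphi,\varphi'}:\R^d\to[-1,1]$ of $d(\mu_\varphi-\mu_{\varphi'})/d(\mu_\varphi+\mu_{\varphi'})$, and let
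\begin{equation}\label{eq:discr}
\HH^D=\bigl\{\xi_{\varphi,\varphi'}=\tfrac12+\tfrac1{40}\psi_{\varphi,\varphi'}:\ \varphi,\varphi'\in\HH^G\bigr\}.
\end{equation}
We write $\hat\ell=2(\hat L+\log2)$, $\ell=\E\hat\ell$ and $V(\varphi,\xi)=\int(2\xi-1)^2\,d(\mu+\mu_\varphi)$.

\begin{prop}\label{prop:pop}
Let $\varphi,\varphi^*\in\HH^G$, $\Delta_0=\Delta(\mu,\mu_{\varphi^*})$ and $\Delta_1=\Delta(\mu_\varphi,\mu_{\varphi^*})$. Then
\begin{enumerate}
\item[(a)] $\ell(\varphi^*,\xi)+\frac18V(\varphi^*,\xi)\le2\Delta_0$ for every $\xi\in\HH^D$;
\item[(b)] $\ell(\varphi,\xi)-\frac18V(\varphi,\xi)\ge\frac1{100}\Delta_1-\Delta_0$ for $\xi=\xi_{\varphi^*,\varphi}$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $U(\varphi,\xi)=\int(2\xi-1)\,d(\mu-\mu_\varphi)$. For $|x|\le\frac12$ we have $x-x^2\le\log(1+x)\le x-x^2/4$, hence $U-V\le\ell\le U-V/4$. By \eqref{eq:CS}, the left hand side of (a) is at most $\sqrt{\Delta_0V}-V/8\le2\Delta_0$.

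For (b), let $\psi=\psi_{\varphi^*,\varphi}$ and $S=\int\psi^2\,d(\mu+\mu_{\varphi^*})$. Note that
\[
\int\psi\,d(\mu_{\varphi^*}-\mu_\varphi)=\int\psi^2\,d(\mu_{\varphi^*}+\mu_\varphi)=\Delta_1 .
\]
Applying \eqref{eq:CS} to $\psi^2$ gives $S\le2\Delta_1+\sqrt{\Delta_0S}$, so $S\le4\Delta_1+\Delta_0$. Applying it to $\psi$ gives
\[
20U\ge\Delta_1-\sqrt{\Delta_0S}\ge\Delta_1-\tfrac18S-2\Delta_0\ge\tfrac12\Delta_1-\tfrac{17}8\Delta_0 .
\]
Moreover, $400V\le S+\Delta_1\le5\Delta_1+\Delta_0$. Insert both bounds into $\ell-\frac18V\ge U-\frac98V$.
\end{proof}

This leads to a decomposition into a model error and a sampling error. The sampling error is reduced by a multiple of the variance, which allows rates faster than $n^{-1/2}$.

\begin{thm}\label{thm:decomp}
Let $\HH^G$ have $N$ elements, let $\HH^D$ be given by \eqref{eq:discr}, and put
\[
\emod=\min_{\varphi\in\HH^G}d_{JS}(\mu,\mu_\varphi),\qquad
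\es=\max_{\HH^G\times\HH^D}\bigl(|\hat\ell-\ell|-\tfrac18V\bigr)_+ .
\]
Then $d_{JS}(\mu,\mu_{\hat\varphi_n})\le C(\emod+\es)$ with an absolute constant $C$. For $t>0$, we have $\es\le11(3\log N+t)/n$ with probability at least $1-2e^{-t}$.
\end{thm}

\begin{proof}
Let $\varphi^*$ attain $\emod$. Proposition \ref{prop:pop} with $\varphi=\hat\varphi_n$ yields
\[
\tfrac1{100}\Delta_1-\Delta_0-\es\le\max_\xi\hat\ell(\hat\varphi_n,\xi)\le\max_\xi\hat\ell(\varphi^*,\xi)\le2\Delta_0+\es .
\]
The first claim follows from \eqref{eq:equiv}. For fixed $(\varphi,\xi)$, the quantity $\hat\ell-\ell$ is a mean of $n$ i.i.d.\ centered variables bounded by $3$. Their variance is at most $2V$, because $|\log(1+x)|\le\sqrt2|x|$ for $|x|\le\frac12$. By Theorem \ref{thm:Bernstein},
\[
|\hat\ell-\ell|\le2\sqrt{Vt/n}+3t/n\le V/8+11t/n
\]
with probability at least $1-2e^{-t}$. Take a union bound over at most $N^3$ pairs.
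\end{proof}

It remains to find a small set of generators with a small model error. This is the main task.

\section{Generators, Caustics and Stability}\label{sec:gen}

\subsection{Assumptions}

Throughout, $m\ge d\ge1$ and $s=k+\alpha$ with an integer $k\ge2$ and $0<\alpha\le1$. We write $C^s=C^{k,\alpha}$ and $C^{s-1}=C^{k-1,\alpha}$. The $C^s$-norm is the largest supremum norm of the partial derivatives $D_\beta$, $|\beta|\le k$, plus the largest $\alpha$-H\"older seminorm of those of order $k$. Matrices carry the operator norm, and $|\cdot|$ also denotes volume.

The faces of the latent cube create edges in the density, just as critical points do. To treat both at once, we use angular coordinates. The \emph{lift} of $\varphi$ to $\T^m=\R^m/\Z^m$ is
\[
\Phi(\theta)=\varphi(\sin^2\pi\theta_1,\dots,\sin^2\pi\theta_m).
\]
The lifts of $\varphi',\varphi^\circ$ are called $\Phi',\Phi^\circ$. We identify densities on $\T^m$ with measures. Then
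\[
\mu_\varphi=\Phi_*w,\quad w(\theta)=\prod_{i=1}^m\tfrac\pi2|\sin2\pi\theta_i|,\qquad D\Phi=D\varphi\cdot\operatorname{diag}(\pi\sin2\pi\theta_i).
\]
Let $\sigma_\varphi(\theta)=\min\{|D\Phi(\theta)^Te|:e\in\R^d,\ |e|=1\}$ be the smallest singular value of $D\Phi(\theta)$.

\begin{defn}\label{def:class}
For $K,\hat K\ge1$, let $\HH_{K,\hat K}$ be the set of all $\varphi:[0,1]^m\to\R^d$ with $\|\varphi\|_{C^s}\le K$ and
\begin{equation}\label{eq:vol}
\bigl|\{\theta\in\T^m:\sigma_\varphi(\theta)\le\tau\}\bigr|\le\hat K\tau^q
\end{equation}
for all $\tau>0$. Let $\HH_{K,\hat K,n}$ be the larger set in which \eqref{eq:vol} is required only for $\tau\ge1/n$.
\end{defn}

\begin{rem}
If $m=d$ and $(D\varphi)^{-1}$ is bounded, then $\sigma_\varphi$ is comparable to $\min_i|\sin2\pi\theta_i|$, so \eqref{eq:vol} holds. This covers the generators of \cite{AGLR}. No generator satisfies \eqref{eq:vol} with a larger exponent. Indeed, $\sigma_\varphi$ is Lipschitz and vanishes whenever $q$ of the angles are zero.
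\end{rem}

\subsection{Typical generators}

The next statement shows that \eqref{eq:vol} describes almost every generator, in the sense of prevalence \cite{HSY}. The reduction to distances between rows is standard in random matrix theory, see e.g.\ \cite{RV}.

\begin{prop}\label{prop:generic}
Let $\varphi\in C^s([0,1]^m,\R^d)$ and $\varphi_A(z)=\varphi(z)+Az$. For Lebesgue almost every $A\in\R^{d\times m}$ there is $C_A<\infty$ such that
\[
|\{\sigma_{\varphi_A}\le\tau\}|\le C_A\,\tau^q\log^{q+2}(e/\tau)\qquad(0<\tau\le1).
\]
\end{prop}

\begin{proof}
Let $A$ have independent standard normal entries. Fix $\theta$ and put $t_i=\pi\sin2\pi\theta_i$. If $\sigma_{\varphi_A}(\theta)\le\tau$, then some row of $(D\varphi+A)\operatorname{diag}(t_i)$ lies within $\sqrt d\,\tau$ of the span of the other rows.

Consider this event for row $l$, and condition on the other rows. Choose a $q\times m$ matrix whose rows are orthonormal and orthogonal to them. By the Cauchy-Binet formula, it has a $q\times q$ submatrix, with a column set $I$, whose determinant is at least $\binom mq^{-1/2}$ in modulus. The inverse of this submatrix is bounded. If we also condition on the $A_{li}$ with $i\notin I$, the event therefore confines each $t_iA_{li}$, $i\in I$, to an interval of length $C\tau$. Hence
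\[
\mathbb P\bigl(\sigma_{\varphi_A}(\theta)\le\tau\bigr)\le C\sum_{\#I=q}\ \prod_{i\in I}\min\{1,\tau/|t_i|\}.
\]
Integration over $\theta$ gives $\E|\{\sigma_{\varphi_A}\le\tau\}|\le C\tau^q\log^q(e/\tau)$. Thus
\[
\sum_{j\ge1}j^{-q-2}2^{jq}\,|\{\sigma_{\varphi_A}\le2^{-j}\}|
\]
has finite expectation and is almost surely finite, which proves the claim.
\end{proof}

\subsection{A decomposition of the latent space}

From here on, $C$ and $c$ denote positive constants that depend only on $m,d,s,K$. They never depend on $\hat K$ or $n$. Distances in $\T^m$ refer to the maximum norm.

We fix four constants. First, let $K_1\ge1$ bound both the norm and the Lipschitz constant of $D\Phi$ whenever $\|\varphi\|_{C^s}\le K$. Then $\sigma_\varphi\le K_1$, the function $\sigma_\varphi$ is $K_1$-Lipschitz, and
\begin{equation}\label{eq:wall}
|\partial_i\Phi(\theta)|\le K_1\operatorname{dist}(\theta_i,\tfrac12\Z).
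\end{equation}
Second, put $R=3(m+1)\sqrt d$. Third, Taylor's formula provides $C_*\ge1$ with the following property. Let $0<h\le1$, and let each of $\Psi,\Psi'$ be the lift of a generator of norm at most $K$, or the Taylor polynomial of degree $k$ of such a lift at a point $v$. If all components of $D_\beta(\Psi-\Psi')(v)$ are at most $h^{s-|\beta|}$ in modulus for $|\beta|\le k$, then
\begin{equation}\label{eq:taylor}
\|(\Psi-\Psi')(v+h\,\cdot)\|_{C^s([-R-3,R+3]^m)}\le C_*h^s .
\end{equation}
Last, let $\Lambda\ge4mRK_1$ be a constant that is large enough for Lemma \ref{lem:chart} below.

Put $h_j=2^{-j}$. The \emph{nodes} of level $j\ge0$ are the points of $h_j\Z^m/\Z^m$. Fix a smooth nonnegative function supported in $[-1,1]^m$ whose integer translates sum to one. Rescaling and periodizing it gives a partition of unity $(b_{j,v})_v$ on $\T^m$, indexed by the nodes of level $j$.

\begin{defn}
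Let $\|\varphi\|_{C^s}\le K$. A node $v$ of level $j$ is \emph{critical} if $\sigma_\varphi(v)\le\Lambda h_j$. It is \emph{active} if $j=0$ or if it lies within $3h_j$ of a critical node of level $j-1$. It is \emph{regular} if it is active and not critical. We put
\[
u_j=\sum_{v\text{ critical}}b_{j,v},\qquad \chi_{j,v}=u_{j-1}b_{j,v}\quad\text{for regular }v .
\]
\end{defn}

The node of level $0$ is critical, so $u_0=1$ and regular nodes have level $j\ge1$. The functions $\chi_{j,v}(v+h_j\,\cdot)$ have uniformly bounded derivatives of each order.

\begin{lem}\label{lem:nodes}
Every critical node is active, and for each $J\ge0$,
\begin{equation}\label{eq:pou}
1=u_J+\sum_{j=1}^J\ \sum_{v\text{ regular}}\chi_{j,v}.
\end{equation}
If $\varphi\in\HH_{K,\hat K,n}$ and $h_j\ge1/n$, then level $j$ has at most $C\hat Kh_j^{1-d}$ active nodes, and $\int u_jw\le C\hat Kh_j^q$.
\end{lem}

\begin{proof}
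Let $v$ be critical of level $j\ge1$. Every node $v'$ of level $j-1$ within $3h_j$ of $v$ satisfies $\sigma_\varphi(v')\le(\Lambda+3K_1)h_j\le\Lambda h_{j-1}$, so it is critical. Hence $v$ is active, and $u_{j-1}=1$ wherever $u_j>0$. It follows that
\[
u_{j-1}-u_j=u_{j-1}(1-u_j)=\sum_{v\text{ not critical}}u_{j-1}b_{j,v}.
\]
Only active nodes contribute to this sum, and summation over $j$ gives \eqref{eq:pou}.

Within distance $h_j$ of an active node we have $\sigma_\varphi\le4\Lambda h_j$. By \eqref{eq:vol}, this region has volume at most $C\hat Kh_j^q$. It contains the support of $u_j$, and it contains disjoint cubes of volume $h_j^m$ around the active nodes. Finally, $q-m=1-d$.
\end{proof}

Near a regular node, an affine change of coordinates turns the generator into a small perturbation of a linear projection. Let $v$ be regular of level $j$, and let $h=h_j$. Among the $d\times d$ submatrices of $D\Phi(v)$, choose one, $M$, for which $|\det M|$ is largest. Write $\theta=v+h(x,y)$, where $x\in\R^d$ collects the selected coordinates and $y\in\R^{m-d}$ the others. By Cramer's rule,
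\[
M^{-1}D\Phi(v)=(I,W),
\]
and the entries of $W$ lie in $[-1,1]$. Let $B$ and $B_0$ be the closed balls in $\R^d$ of radii $R$ and $R/3$ around the origin, and let $Q_{j,v}=v+h(B\times[-1,1]^{m-d})$. For a $C^1$-map $\Psi:Q_{j,v}\to\R^d$ put
\[
G_\Psi(x,y)=(hM)^{-1}\bigl(\Psi(v+h(x,y))-\Phi(v)\bigr).
\]
We call these coordinates in source and target a \emph{chart} built from $\varphi$. We say that $\Psi$ is \emph{adapted} to the chart if
\[
|G_\Psi(x,y)-x-Wy|\le\tfrac14,\qquad\|D_xG_\Psi(x,y)-I\|\le\tfrac14
\]
on $B\times[-1,1]^{m-d}$. Since $h<K_1/\Lambda\le1/(4R)$, the box $Q_{j,v}$ embeds in $\T^m$. If $m=d$, the variable $y$ is absent.

\begin{lem}\label{lem:chart}
If $\Lambda$ is sufficiently large, every chart has the following properties.
\begin{enumerate}
\item[(i)] $\|M^{-1}\|\le m/(\Lambda h)$.
\item[(ii)] On $Q_{j,v}$ we have $w(\theta)\,d\theta=\kappa\,w_1(x)\,dx\,d\nu(y)$. Here $\kappa>0$, $\nu$ is a probability measure, $c\le w_1\le C$, and $w_1$ has uniformly bounded derivatives of each order.
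\item[(iii)] Let $\Psi$ be adapted. In the target coordinates of the chart, $\Psi_*(\chi_{j,v}w)$ has a density $\kappa p_\Psi$ supported in $B_0$, and $\Psi_*(1_{Q_{j,v}}w)$ has density at least $c\kappa$ on $B_0$.
\item[(iv)] If $\|(\Psi-\Phi)(v+h\,\cdot)\|_{C^1}\le\delta\le C_*h^2$, then $\Psi$ is adapted and $\|p_\Psi-p_\Phi\|_\infty\le C\delta/h^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For a unit vector $e$, we have $\Lambda h<|(I,W)^TM^Te|\le m|M^Te|$.

(ii) By (i), each column of $M$ has length at least $\Lambda h/m$. By \eqref{eq:wall}, each selected coordinate therefore satisfies $\operatorname{dist}(v_i,\frac12\Z)\ge2Rh$. Hence the product $w_1(x)$ of the quotients $\sin2\pi(v_i+hx_i)/\sin2\pi v_i$ over these coordinates has the stated properties. The remaining factors of $w$ depend only on $y$.

(iii) We have $p_\Psi=\int p_{\Psi,y}\,d\nu(y)$, where $p_{\Psi,y}$ is the density of the image of $\chi_{j,v}(v+h(x,y))w_1(x)\,dx$ under $G_\Psi(\cdot,y)$. On $[-1,1]^m$ we have $|G_\Psi|\le(m-d+1)\sqrt d+\frac14\le R/3$, which gives the statement on the support. By Lemma \ref{lem:push}(a), for every $y$ the image $G_\Psi(B,y)$ contains the ball of radius $3R/4$ around $G_\Psi(0,y)$, and hence contains $B_0$. As $w_1\ge c$ and $\det D_xG_\Psi\le C$, the lower bound follows.

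(iv) The map $\Phi(v+h\,\cdot)$ differs from its affine Taylor polynomial by at most $Ch^2$ in $C^2$, with $C$ independent of $\Lambda$. By (i), $G_\Psi$ is therefore within $m(C+C_*)/\Lambda$ of $x+Wy$ in $C^1$. Thus $\Psi$ is adapted if $\Lambda$ is large. Likewise, $G_\Phi$ is bounded in $C^2$ and $\|G_\Psi-G_\Phi\|_{C^1}\le C\delta/h^2$. Apply Lemma \ref{lem:push}(b) for each $y$ and integrate.
\end{proof}

\subsection{Comparison of generated measures}

The images of different boxes can overlap in an arbitrary way. The next proposition shows that this does no harm, because each local error is small relative to the mass that the same box generates.

\begin{prop}\label{prop:compare}
Let $\varphi\in\HH_{K,\hat K,n}$, let $\varphi'$ be a $C^1$-generator, and let $h_J\ge1/n$. Suppose that each regular node $v$ of $\varphi$ of level $j\le J$ carries a chart to which $\Phi$ and $\Phi'$ are adapted and in which $\|p_\Phi-p_{\Phi'}\|_\infty\le\epsilon_j$. The chart may be built from another generator with the same function $\chi_{j,v}$. Then
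\[
\Delta(\mu_\varphi,\mu_{\varphi'})\le C\hat K\Bigl(h_J^q+\sum_{j=1}^Jh_j^q\epsilon_j^2\Bigr).
\]
\end{prop}

\begin{proof}
We use the partition \eqref{eq:pou} of $\varphi$ for both generators. This gives $\mu_\varphi-\mu_{\varphi'}=\zeta_0+\zeta_1$ with
\[
\zeta_0=\Phi_*(u_Jw)-\Phi'_*(u_Jw),\qquad \zeta_1=\sum_{j,v}\bigl(\Phi_*(\chi_{j,v}w)-\Phi'_*(\chi_{j,v}w)\bigr).
\]
Put $\bar\mu=\mu_\varphi+\mu_{\varphi'}$. Since $|\zeta_0|\le\bar\mu$, Lemma \ref{lem:nodes} gives
\[
\int\Bigl(\frac{d\zeta_0}{d\bar\mu}\Bigr)^2d\bar\mu\le|\zeta_0|(\R^d)\le2\int u_Jw\le C\hat Kh_J^q .
\]
By Lemma \ref{lem:chart}(iii), the term $(j,v)$ of $\zeta_1$ is dominated in modulus by the measure $C\epsilon_j\Phi_*(1_{Q_{j,v}}w)$. Hence $|\zeta_1|\le\Phi_*(\eta w)$, where $\eta=C\sum_{j,v}\epsilon_j1_{Q_{j,v}}$. The density of $\Phi_*(\eta w)$ with respect to $\mu_\varphi$ is the conditional expectation of $\eta$ given $\Phi$. By Jensen's inequality,
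\[
\int\Bigl(\frac{d\zeta_1}{d\bar\mu}\Bigr)^2d\bar\mu\le\int\Bigl(\frac{d\zeta_1}{d\mu_\varphi}\Bigr)^2d\mu_\varphi\le\int\eta^2w .
\]
On $Q_{j,v}$ we have $\Lambda h_j/2\le\sigma_\varphi\le4\Lambda h_j$. A point thus lies in boxes of at most four levels, and in at most $(2R+1)^m$ boxes of each level. Therefore, by Lemma \ref{lem:nodes},
\[
\int\eta^2w\le C\sum_{j,v}\epsilon_j^2h_j^m\le C\hat K\sum_jh_j^q\epsilon_j^2 .\qedhere
\]
\end{proof}

A first consequence is that approximation of the generator in $C^1$ implies approximation of the measure in the JS divergence, although the caustic moves.

\begin{cor}\label{cor:stable}
Let $\varphi\in\HH_{K,\hat K,n}$ and $1/n\le\tau\le1$. If $\|\varphi-\varphi'\|_{C^1}\le\tau^2/\pi$, then $\Delta(\mu_\varphi,\mu_{\varphi'})\le C\hat K\tau^{\min\{q,3\}}$.
\end{cor}

\begin{proof}
We have $\|\Phi-\Phi'\|_{C^1}\le\tau^2$. Let $J$ be the largest level with $h_J\ge\tau$. By Lemma \ref{lem:chart}(iv), Proposition \ref{prop:compare} applies with $\epsilon_j=C\tau^2/h_j^2$. It remains to sum a geometric series.
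\end{proof}

\section{Quantitative Estimates of the Risk}\label{sec:quant}

\subsection{Covering numbers}

The following estimate is the central step. Recall the rate $r_n$ from \eqref{eq:rate}.

\begin{thm}\label{thm:cover}
For every $n\ge1$, the set $\HH_{K,\hat K,n}$ can be partitioned into at most $\exp(C\hat Knr_n)$ classes such that $\Delta(\mu_\varphi,\mu_{\varphi'})\le C\hat Kr_n$ whenever $\varphi$ and $\varphi'$ lie in the same class.
\end{thm}

\begin{proof}
Put
\[
\gamma=\frac d{2s-2+d},\qquad a=\begin{cases}sq/2&\text{if }q\le3,\\ 2s-2&\text{if }q\ge4.\end{cases}
\]
Let $J$ be the largest level with $nh_J^{d-1+a}\ge1$, and put $\rho=h_J$. Let $J'\ge J$ be the largest level with $h_{J'}\ge\rho^{s/2}$. Since $a\ge s/2$, we have $h_{J'}\ge1/n$. The definition of $r_n$ shows that
\begin{equation}\label{eq:sizes}
n^\gamma\le nr_n,\qquad\rho^{1-d}\le nr_n,\qquad\rho^a\le Cr_n .
\end{equation}

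\emph{Step 1: Taylor coefficients.} For each active node $v$ of level $j\le J$, record whether $v$ is critical, and record the integer parts of the components of $h_j^{|\beta|-s}D_\beta\Phi(v)$ for $|\beta|\le k$. We call this list the \emph{skeleton} of $\varphi$. It determines the regular nodes and the functions $\chi_{j,v}$ up to level $J$.

There are at most $C$ possible records at level $0$. The records up to level $j-1$ determine the active nodes of level $j$. Each such node $v$ lies within $3h_j$ of a recorded node of level $j-1$. If two generators have the same record there, then by \eqref{eq:taylor} their integers at $v$ differ by at most $C$. So there are at most $C$ possible records at $v$. By Lemma \ref{lem:nodes} and \eqref{eq:sizes}, the logarithm of the number of skeletons is at most
\[
C\hat K\sum_{j=0}^Jh_j^{1-d}\le C\hat K\bigl(\rho^{1-d}+\log(en)\bigr)\le C\hat Knr_n .
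\]

\emph{Step 2: local densities at the levels $j\le J$.} Fix a skeleton and a generator $\varphi^\circ$ that has it. At a regular node $v$ of level $j\le J$, use a chart built from $\varphi^\circ$, and let $P$ be the Taylor polynomial of $\Phi^\circ$ of degree $k$ at $v$. Let $\varphi$ have the same skeleton. By \eqref{eq:taylor} and Lemma \ref{lem:chart}(iv), both $\Phi$ and $P$ are adapted. By \eqref{eq:taylor} and Lemma \ref{lem:chart}(i), the polynomial $G_P$ has bounded coefficients and $\|G_\Phi-G_P\|_{C^s}\le Ch_j^{s-2}$. Applying Lemma \ref{lem:push}(c) for each $y$ and integrating, we obtain
\begin{equation}\label{eq:small}
\|p_\Phi-p_P\|_{C^{s-1}(\R^d)}\le Ch_j^{s-2}.
\end{equation}
Put
\[
t_j=\bigl(nh_j^{m+2s-4}\bigr)^\gamma,\qquad\epsilon_j=\Bigl(\frac{t_j}{nh_j^m}\Bigr)^{1/2},
\]
so that $(h_j^{s-2}/\epsilon_j)^{d/(s-1)}=t_j$. All the functions $p_\Phi$ are supported in $B_0$. By \eqref{eq:small} and Theorem \ref{thm:KT}, they can be divided into at most $\exp(Ct_j)$ sets of diameter at most $\epsilon_j$ in the supremum norm.

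We put two generators into the same class if they have the same skeleton and their local densities fall into the same set at each of these nodes. The logarithm of the number of classes per skeleton is at most $C\hat K\sum_{j\le J}h_j^{1-d}t_j$.

To bound this sum, let $b=m+2s-4-(d-1+a)$. Then $b=(s-2)(4-q)/2$ if $q\le3$, and $b=q-2$ otherwise. In both cases $b>0$. Now
\[
h_j^{1-d}t_j=h_j^{\gamma b}\cdot\Bigl[h_j^{1-d}\bigl(nh_j^{d-1+a}\bigr)^\gamma\Bigr].
\]
The bracket is monotone in $j$. It equals $n^\gamma$ for $j=0$ and is at most $C\rho^{1-d}$ for $j=J$. By \eqref{eq:sizes},
\begin{equation}\label{eq:sum}
n\sum_{j=1}^Jh_j^q\epsilon_j^2=\sum_{j=1}^Jh_j^{1-d}t_j\le Cnr_n .
\end{equation}
Together with Step 1, this proves the bound on the number of classes.

\emph{Step 3: the levels $J<j\le J'$.} Let $\varphi$ and $\varphi'$ lie in the same class, and let $v$ be a regular node of $\varphi$ of such a level. Applying the definition of active nodes repeatedly, we find a critical node of level $J$ within $3(h_j+\dots+h_{J+1})\le3\rho$ of $v$. Both generators have the same record there. Hence \eqref{eq:taylor}, used at scale $\rho$, gives
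\[
\|(\Phi-\Phi')(v+h_j\,\cdot)\|_{C^1([-R,R]^m)}\le C_*\rho^s\le C_*h_j^2 .
\]
By Lemma \ref{lem:chart}(iv), both lifts are adapted to a chart built from $\varphi$, and their local densities differ by at most $\epsilon_j:=C\rho^s/h_j^2$. Moreover,
\[
h_{J'}^q+\sum_{j=J+1}^{J'}h_j^q\epsilon_j^2\le C\rho^{sq/2}+C\rho^{2s}\sum_{j=J+1}^{J'}h_j^{q-4}\le C\rho^a .
\]
Indeed, the last sum is at most $C\rho^{s(q-4)/2}$ if $q\le3$, and at most $C\log(e/\rho)$ if $q\ge4$. Proposition \ref{prop:compare} with $J'$ in place of $J$, combined with \eqref{eq:sizes} and \eqref{eq:sum}, now gives $\Delta(\mu_\varphi,\mu_{\varphi'})\le C\hat Kr_n$.
\end{proof}

\subsection{Rates of convergence}

Let $\mathscr N$ be any dense subset of $C^1([0,1]^m,\R^d)$. For instance, $\mathscr N$ may consist of all neural networks with one hidden layer and $\tanh$ activation \cite{Hornik}.

\begin{thm}\label{thm:upper}
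For all $K,\hat K,n\ge1$ there is a finite set $\HH^G\subset\mathscr N$ with the following property. Let $\HH^D$ be given by \eqref{eq:discr}, and let $\hat\varphi_n$ solve \eqref{eq:minimax}. For every probability measure $\mu$ on $\R^d$ and every $t>0$, with probability at least $1-2e^{-t}$,
\[
d_{JS}(\mu,\mu_{\hat\varphi_n})\le C\Bigl(\inf_{\varphi\in\HH_{K,\hat K,n}}d_{JS}(\mu,\mu_\varphi)+\hat Kr_n+\frac tn\Bigr).
\]
In particular, if $\E_\varphi$ denotes expectation for data drawn from $\mu_\varphi$, then
\[
\sup_{\varphi\in\HH_{K,\hat K}}\E_\varphi\,d_{JS}(\mu_\varphi,\mu_{\hat\varphi_n})\le C\hat Kr_n .
\]
\end{thm}

\begin{proof}
Choose one generator from each class of Theorem \ref{thm:cover}, and replace it by an element of $\mathscr N$ at $C^1$-distance at most $1/(\pi n^2)$. Let $\HH^G$ be the resulting set. By Corollary \ref{cor:stable}, the replacement changes the measure by at most $C\hat K/n\le C\hat Kr_n$ in $\Delta$. By \eqref{eq:equiv}, $\emod$ is bounded by the first two terms on the right hand side. Since $\log N\le C\hat Knr_n$, Theorem \ref{thm:decomp} gives the first claim. Integration over $t$ gives the second.
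\end{proof}

As in \cite{AGLR}, the constants $K$ and $\hat K$ can be removed by letting them grow with $n$. Here this also removes the volume condition for almost every generator.

\begin{cor}\label{cor:ae}
There is a sequence of hypothesis spaces, depending only on $m,d,s$ and $\mathscr N$, with the following property. For every $\varphi\in C^s([0,1]^m,\R^d)$ and almost every $A\in\R^{d\times m}$, if the data are drawn from $\mu=\mu_{\varphi_A}$, then
\[
d_{JS}(\mu,\mu_{\hat\varphi_n})=O\bigl(r_n\log^{q+4}n\bigr)\quad\text{almost surely.}
\]
\end{cor}

\begin{proof}
Put $\hat K_n=\log^{q+3}(en)$. Let $K_n\to\infty$ so slowly that the constant in Theorem \ref{thm:upper} is $O(\log n)$. By Proposition \ref{prop:generic}, for almost every $A$ we have $\varphi_A\in\HH_{K_n,\hat K_n,n}$ for all large $n$. Apply Theorem \ref{thm:upper} with $t=2\log n$ and the Borel-Cantelli lemma.
\end{proof}

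\subsection{Optimality}

We finally show that both terms of $r_n$ are necessary, and that smoothness of the generator alone does not yield a uniform rate.

\begin{thm}\label{thm:lower}
There are $K_0,c>0$, depending only on $m,d,s$, such that the following holds for all $n\ge1$ and every, possibly randomized, estimator $\hat\mu_n$ based on $n$ observations.
\begin{enumerate}
\item[(a)] If $K,\hat K\ge K_0$, then $\sup_{\varphi\in\HH_{K,\hat K}}\E_\varphi\,d_{JS}(\mu_\varphi,\hat\mu_n)\ge c\,r_n$.
\item[(b)] $\sup_{\|\varphi\|_{C^s}\le1}\E_\varphi\,d_{JS}(\mu_\varphi,\hat\mu_n)\ge c$.
\end{enumerate}
\end{thm}

\begin{proof}
Minimax risks do not increase with $n$, so we may assume that $n$ is large. In this proof all constants depend only on $m,d,s$, and we write $x=(x',x_d)\in\R^{d-1}\times\R$.

\emph{A generator with a fold.} Let $a_1,\dots,a_{d-1}$ be the first $d-1$ unit vectors of $\R^d$, and let $a_i=(a_i',1)$ for $d\le i\le m$. Choose the $a_i'$ in general position, so that any $d$ of the vectors $a_1,\dots,a_m$ are linearly independent. Put
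\[
\varphi_0(z)=\sum_{i=1}^ma_i\bigl(z_i-\tfrac12\bigr)^2 .
\]
The Jacobian matrix of its lift has the columns $-\frac\pi2a_i\sin4\pi\theta_i$. Hence $\sigma_{\varphi_0}(\theta)$ is at least $c$ times the $d$-th largest of the numbers $|\sin4\pi\theta_i|$. If $\sigma_{\varphi_0}(\theta)\le\tau$, then $q$ of these numbers are at most $C\tau$. So $\varphi_0$ satisfies \eqref{eq:vol} with some constant.

The vector $((z_i-\frac12)^2)_{i<d}$ has a smooth positive density $g$ on $(0,\frac14)^{d-1}$. Use polar coordinates for $(z_i-\frac12)_{i\ge d}$. On a small cube $U$ around $(\frac18,\dots,\frac18,0)$, the density $f_0$ of $\mu_{\varphi_0}$ then vanishes for $x_d<0$, while for $x_d>0$
\[
f_0(x)=x_d^{q/2-1}F(x),\qquad F(x)=\frac12\int_{S^{q-1}}g\Bigl(x'-x_d\sum_{i\ge d}a_i'y_i^2\Bigr)\,dy .
\]
The function $F$ is smooth and bounded away from zero on $U$.

\emph{Perturbations.} Fix a smooth $\psi:\R^d\to[0,1]$ with compact support in $(-1,1)^d$ that equals $1$ on $[-\frac12,\frac12]^d$. Let $U_l=x_l+\rho(-1,1)^d$, $1\le l\le N$, be disjoint cubes in $U$. For $\omega\in\{0,1\}^N$ put
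\[
T_\omega(x)=x+\delta\sum_l\omega_l\,\psi\Bigl(\frac{x-x_l}\rho\Bigr)(0,\dots,0,1),\qquad\varphi_\omega=T_\omega^{-1}\circ\varphi_0 .
\]
If $\delta/\rho$ is small, then $\|DT_\omega-I\|\le\frac12$, and $T_\omega$ is a diffeomorphism that maps each $U_l$ onto itself. Hence $\sigma_{\varphi_\omega}\ge\frac23\sigma_{\varphi_0}$. If $\delta=\rho^s$, then $T_\omega-\id$ is bounded in $C^s$, so $\varphi_\omega\in\HH_{K_0,K_0}$ for a suitable $K_0$. The density of $\mu_{\varphi_\omega}$ is $f_\omega=(f_0\circ T_\omega)\det DT_\omega$. On $U_l$ it depends only on $\omega_l$, and outside the cubes it equals $f_0$. Let $\kappa_l$ be the squared Hellinger distance caused by changing $\omega_l$ from $0$ to $1$.

\emph{The first term.} Take $\delta=\rho^s$ and $N\asymp\rho^{-d}$ cubes in a fixed compact subset of $U\cap\{x_d>0\}$. If $\omega_l=1$, then on $U_l$
\begin{equation}\label{eq:bulk}
f_\omega-f_0=(\delta/\rho)\,f_0\,(\partial_d\psi)\bigl((\cdot-x_l)/\rho\bigr)+O(\delta).
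\end{equation}
Thus $\kappa_l\asymp\rho^{d+2s-2}$. Choose $\rho$ such that $c/n\le\kappa_l\le1/n$. Theorem \ref{thm:Assouad} and \eqref{eq:equiv} bound the risk from below by $cN/n\asymp n^{-(2s-2)/(2s-2+d)}$.

\emph{The second term.} For $q\ge4$ it is at most the first term, so let $q\le3$. Take $\delta=\rho^s$ and $N\asymp\rho^{1-d}$ cubes centered on $\{x_d=0\}$. Let $\omega_l=1$. On the part of $U_l$ with $-\delta<x_d<0$, the density $f_0$ vanishes, while $f_\omega$ has mass at least $c\rho^{d-1}\delta^{q/2}$. On the part with $x_d\le2\delta$, both densities have mass at most $C\rho^{d-1}\delta^{q/2}$. On the part with $2\delta<x_d<\rho$ we have $f_\omega/f_0=1+O(\delta/x_d)$. This part contributes at most
\[
C\rho^{d-1}\delta^2\int_{2\delta}^\infty t^{q/2-3}\,dt\le C\rho^{d-1}\delta^{q/2}
\]
to $\kappa_l$, because $q<4$. Hence $\kappa_l\asymp\rho^{d-1+sq/2}$. Choosing $\rho$ as before gives the lower bound $cN/n\asymp n^{-sq/(sq+2d-2)}$. This proves (a).

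For (b), use the cubes of the first construction with $\delta=c\rho$ for a small constant $c$. By \eqref{eq:bulk}, $\kappa_l\asymp\rho^d$. Taking $\rho^d\asymp1/n$, Theorem \ref{thm:Assouad} gives a constant lower bound. Now multiply these finitely many smooth generators by a common factor that makes their norms at most $1$. This rescales the data and changes no divergence.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Invertibility is not needed for generative adversarial learning in the JS divergence. It can be replaced by a volume condition that almost every smooth generator satisfies up to a logarithm, and the optimal rate is then \eqref{eq:rate}. The threshold $m=d+3$ has a simple explanation. Across a fold at the edge of the support, the density behaves like $t^{q/2-1}$. Moving the fold by $\delta$ changes the measure by about $\delta^{q/2}$ in divergence if $q<4$. From $q=4$ on, the change is quadratic in $\delta$ up to a logarithm, as for a smooth density.

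Several questions remain. Our lower bound is a minimax statement, and individual generators without folds can be easier to learn. The optimal rates for $s\le2$, and for exponents smaller than $q$ in \eqref{eq:vol}, are not determined here. Finally, the generators in Theorem \ref{thm:upper} can be neural networks, but they form a finite set and the discriminators are built from their densities. It would be useful to know whether full network classes of moderate size attain $r_n$. The proof of Theorem \ref{thm:cover} suggests that they would have to refine their resolution near the caustic.

\appendix

\section{Images of Densities under H\"older Maps}\label{app:A}

We use the standard facts that $C^s$ and $C^{s-1}$ are algebras, and that bounds in these spaces are preserved under composition and under inversion of bi-Lipschitz maps, see e.g.\ \cite[Appendix A]{AGLR}. We write $J_G=\det DG$.

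\begin{lem}\label{lem:push}
Let $B\subset\R^d$ be the closed ball of radius $R\ge\sqrt d+2$ around the origin, and let $\psi$ be smooth with support in $[-1,1]^d$. Let $G,G'\in C^1(B,\R^d)$ satisfy
\[
\|DG-I\|\le\tfrac14,\qquad\|DG'-I\|\le\tfrac14,\qquad|G-G'|\le\tfrac12 .
\]
Let $p$ and $p'$ be the densities of the images of $\psi\,dx$ under $G$ and $G'$.
\begin{enumerate}
\item[(a)] $G$ is bi-Lipschitz. The image of a ball in $B$ with center $x$ and radius $t$ contains the ball with center $G(x)$ and radius $3t/4$. The same holds for $G'$.
\item[(b)] If $\|G\|_{C^2}\le C_0$, then $\|p-p'\|_\infty\le C\|G-G'\|_{C^1}$.
\item[(c)] If $G$ is a polynomial of degree at most $k$ and $\|G\|_{C^s},\|G'\|_{C^s}\le C_0$, then $\|p-p'\|_{C^{s-1}}\le C\|G-G'\|_{C^s}$.
\end{enumerate}
Here $C$ depends only on $d,s,R,C_0$ and on bounds for finitely many derivatives of $\psi$.
\end{lem}

\begin{proof}
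Since $G-\id$ is $\frac14$-Lipschitz, (a) follows from the contraction principle. Let $B'$ be the ball of radius $\sqrt d+1$. By (a), both $p$ and $p'$ are supported in the image under $G'$ of the ball of radius $\sqrt d+\frac23$. Also by (a), for $x\in B'$ the segment from $G(x)$ to $G'(x)$ lies in $G(B)$. Hence $T=G^{-1}\circ G'$ is defined on $B'$. With $F=\psi/J_G$, we have on $B'$
\begin{align*}
T-\id&=\int_0^1D(G^{-1})\bigl(G+t(G'-G)\bigr)\,dt\;(G'-G),\\
(p-p')\circ G'&=F\circ T-\frac\psi{J_{G'}}\\
&=\int_0^1DF\bigl(\id+t(T-\id)\bigr)\,dt\;(T-\id)+\psi\,\frac{J_{G'}-J_G}{J_GJ_{G'}} .
\end{align*}
In case (b), $D(G^{-1})$ and $DF$ are bounded, and the claim follows. In case (c), $G^{-1}$ and $F$ have bounded derivatives of every order. The first identity then gives $\|T-\id\|_{C^s}\le C\|G-G'\|_{C^s}$. The second gives the same bound for $\|(p-p')\circ G'\|_{C^{s-1}}$. This function vanishes near the boundary of $B'$, and $(G')^{-1}$ is bounded in $C^s$. Composition with $(G')^{-1}$ completes the proof.
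\end{proof}

\section{Results from Probability and Approximation Theory}\label{app:B}

\begin{thm}[Bernstein, see {\cite[Section 2.8]{BLM}}]\label{thm:Bernstein}
Let $X_1,\dots,X_n$ be i.i.d.\ and centered, with $|X_i|\le b$ and variance at most $v$. For $t>0$, their mean is at most $\sqrt{2vt/n}+bt/n$ in modulus with probability at least $1-2e^{-t}$.
\end{thm}

\begin{thm}[Kolmogorov-Tikhomirov, see {\cite[Theorem 2.7.1]{VW}}]\label{thm:KT}
Let $B_0\subset\R^d$ be a ball. For every $\epsilon>0$, the unit ball of $C^{s-1}(B_0)$ can be partitioned into at most $\exp(C\epsilon^{-d/(s-1)})$ sets of diameter at most $\epsilon$ in the supremum norm. The constant depends only on $d$, $s$ and $B_0$.
\end{thm}

\begin{thm}[Assouad]\label{thm:Assouad}
Let $\mu_\omega$, $\omega\in\{0,1\}^N$, be probability measures, and let $U_1,\dots,U_N$ be disjoint measurable sets. Suppose that the restriction of $\mu_\omega$ to $U_l$ depends only on $\omega_l$, and that the restriction to the complement of their union does not depend on $\omega$. Suppose that $\kappa\le d_H^2(\mu_\omega,\mu_{\omega'})\le1/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator based on $n$ observations satisfies $\max_\omega\E_\omega\,d_H^2(\mu_\omega,\hat\mu_n)\ge cN\kappa$ with an absolute constant $c>0$.
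\end{thm}

This follows from \cite[Theorem 2.12]{Tsybakov}. Estimate $\omega_l$ by the alternative that is closer to $\hat\mu_n$ on $U_l$. Each wrong coordinate contributes at least $\kappa/4$ to $d_H^2$.

\end{document}
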